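# Performative Risk Control under Score Sensitivity: A Sharp Threshold for Fast and Safe Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performative risk control (Li et al., 2025) tunes a decision cutoff on a population that reacts to it. Every deployment must have risk at most $\alpha$, and the last must come within $\varepsilon$ of $\alpha$. The framework assumes that the distribution of the *loss* moves slowly, whereas the usual assumption of performative prediction gives this only for the data and their *scores*. For a threshold loss smoothed over a width $w$, the known guarantee then needs order $1/w$ deployments. We determine the optimal number. If scores are $\gamma$-sensitive in $p$-Wasserstein distance, it is $\Theta(\log(1/w))$ when $\varepsilon>\gamma^p$ and $\Theta(1/w)$ when $\varepsilon\le\gamma^p$. In both regimes, the leading constants of our upper and lower bounds agree as the failure probability tends to zero. In the fast regime, the optimal number of samples is $\Theta(\log(1/w)\log\log(1/w))$. We also find the critical tolerance for every quantile-based risk measure with an integrable weight, and for conformal prediction.

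## 1 Introduction

A lender who approves all applicants with a risk score below a cutoff must expect the scores to change when the cutoff does. Li et al. (2025) introduced Performative Risk Control (PRC) for this situation. PRC relaxes the cutoff in steps, each certified as safe before it is deployed. If the loss distribution is $\tau$-Lipschitz in the deployed cutoff, PRC finishes in about $2\tau/\varepsilon$ steps.

Li et al. note that their assumption follows from that of Perdomo et al. (2020) when the loss is Lipschitz in the data. Threshold losses, however, are very steep. The credit-scoring loss of Li et al. rises from zero to one over a width $w=2\cdot10^{-4}$. If all we know is that scores move at speed $\gamma$, we must take $\tau\ge\gamma/w$, and PRC can need thousands of policy changes. We ask whether any safe method can avoid this cost.

**The goal.** A *procedure* deploys cutoffs $\theta_1,\theta_2,\dots$, draws $n_t\ge1$ fresh samples from the induced distribution $\mathcal D(\theta_t)$, and returns its last cutoff $\theta_T$. All choices may be adaptive and randomized, and the cutoffs need not be monotone. Let $R(\theta)$ be the risk of $\theta$ under $\mathcal D(\theta)$.

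**Definition 1.1.** A run *succeeds* if $R(\theta_t)\le\alpha$ for all $t\le T$ and $R(\theta_T)\ge\alpha-\varepsilon$.

**Our contribution.** The answer changes abruptly at $\varepsilon=\gamma^p$. Above this tolerance, the PRC bound can be improved exponentially. At or below it, no procedure improves on the order $1/w$, even with unlimited data. We obtain the leading constant on both sides. We also prove that the $\log\log(1/w)$ factor in sample size that comes from a union bound over rounds is necessary.

The threshold has a simple explanation. A group of mass $m$ can keep its scores just ahead of a moving cutoff exactly when $m^{1/p}\le\gamma$. If also $m>\varepsilon$, the group could turn back at any moment and push a loose cutoff's risk above $\alpha$, so all steps must be tiny. Our upper bounds show that nothing else forces slow calibration.

### 1.1 Related Work

**Risk control under performativity.** Li et al. (2025) extend risk-controlling prediction (Bates et al., 2021) to performative environments. To our knowledge, their bound is the best available under our assumption. Mahrous and Di Pietro (2026) study coverage at a performative equilibrium and report a feasibility threshold at total-variation sensitivity one. Farina and Perdomo (2026) bound the deployments needed for performative stability. Neither problem requires intermediate deployments to be safe.

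**Robust conformal updates.** The closest algorithm is that of Mirzaeedodangeh et al. (2025, 2026). They assume an almost-sure bound on score changes, which corresponds to $p=\infty$. With gain $\kappa$, they relax their threshold by a fraction $1/(1+\kappa)$ of its distance to a score quantile. We borrow this damped step. Their 2025 convergence theorem has factor $2\kappa/(1-\kappa)$ and needs $\kappa<1/3$. For finite $p$, a single quantile need not even be continuous in the cutoff. We replace it by an average of quantiles, the range value-at-risk of Cont et al. (2010), and control that average with the Hölder argument that Li et al. apply to losses. Section 4 uses a Lévy–Prokhorov type of guard, as in Aolaritei et al. (2025).

**Noisy search.** Binary search with noisy comparisons needs no $\log\log$ factor, because errors can be undone (Feige et al., 1994). Here an overshoot is final. First-crossing arguments like those in our lower bounds also appear for bandits with monotone arm sequences (Chen, 2021).

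## 2 Setup

### 2.1 Setting and Notation

An individual is a pair $z=(s,c)\in[0,1]^2$, where $s$ is the model's score and $c$ is the cost of accepting the individual. The loss at cutoff $\theta$ is
$$\ell(z,\theta)=c\,\phi\Big(\frac{\theta-s}{w}\Big),\qquad \phi(u)=\min\{1,\max\{0,u\}\},\qquad 0<w\le\tfrac14 .$$
This is the smoothed threshold loss of Li et al., with $\theta\in[0,1]$ in the role of their $1-\lambda$. Our $\varepsilon$ is their $\Delta\alpha$. Write $R(\theta,\theta')=\mathbb E_{z\sim\mathcal D(\theta)}\ell(z,\theta')$, so that $R(\theta)=R(\theta,\theta)$. The function $R(\theta,\cdot)$ is nondecreasing, $1/w$-Lipschitz and zero at $0$.

**Assumption 2.1 (Score sensitivity).** Fix $p\in[1,\infty)$, $\gamma>0$ and $\gamma_c\ge0$. For all $\theta,\theta'$ there is a coupling of $(S,C)\sim\mathcal D(\theta)$ and $(S',C')\sim\mathcal D(\theta')$ with
$$\|S-S'\|_p\le\gamma|\theta-\theta'|,\qquad \mathbb E|C-C'|\le\gamma_c|\theta-\theta'|.$$

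If score and cost are Lipschitz functions of the data, the assumption of Perdomo et al. implies this with $p=1$. The coupling gives
$$|R(\theta)-R(\theta')|\le(1+\gamma+\gamma_cw)\,|\theta-\theta'|/w.\tag{1}$$
We call $\mathcal D$ *admissible* if it satisfies Assumption 2.1 and $R(1)\ge\alpha$. The latter ensures that a tight cutoff exists.

### 2.2 Complexity Measures and Baselines

Fix $0<\varepsilon<\alpha<1$ and $0<\delta<1/2$. Let $T^*(w)$ be the smallest budget of deployments with which some procedure succeeds with probability at least $1-\delta$ on every admissible map. Define $N^*(w)$ likewise for the total number of samples. Procedures know all parameters. Asymptotic notation refers to $w\to0$ with the others fixed.

**The PRC baseline.** Assumption 2.1 yields loss sensitivity $\tau=\gamma/w+\gamma_c$. With large batches, the iteration bound of Li et al. is therefore about $2\gamma/(\varepsilon w)$. Each PRC step has length at most $\alpha/\tau$, so the order $1/w$ is not an artifact of their analysis.

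**The unsafe baseline.** If only the last cutoff had to be safe, then by (1), bisection toward the level $\alpha-\varepsilon/2$ would need just $\log_2(1/w)+O(1)$ deployments, for every $\gamma$.

## 3 Optimal Calibration under Score Sensitivity

### 3.1 Our Procedure

Suppose $\varepsilon>\gamma^p$. Choose an accuracy $\eta>0$ with $m:=\varepsilon-7\eta>\gamma^p$, and set
$$k=\gamma m^{-1/p}<1,\qquad h_0=\eta/(2\gamma_c)\in(0,\infty].$$
Let $\hat R_t(\cdot)$ be the empirical risk of the batch drawn in round $t$. Put $\hat Q_t(u)=\inf\{y\in[0,1]:\hat R_t(y)\ge u\}$, with $\inf\emptyset=1$.

> **Averaged-quantile calibration.** Start at $\theta_1=0$. In round $t$:
>
> 1. Deploy $\theta_t$ and draw $n$ samples.
> 2. If $\hat R_t(\theta_t)\ge\alpha-\varepsilon+\eta$, return $\theta_t$.
> 3. Compute $\hat M_t=\frac1m\int_{\alpha-2\eta-m}^{\alpha-2\eta}\hat Q_t(u)\,du$ and $d_t=\hat M_t-\theta_t$.
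> 4. Set $\theta_{t+1}=\theta_t+\min\{h_0,\ d_t/(1+k)\}$.

### 3.2 Technical Details

**Choice of $m$.** An average of quantiles over a window of mass $m$ moves at speed at most $k$. The window must be wide enough for the cutoff to outrun this average, and narrow enough to fit inside $[\alpha-\varepsilon,\alpha]$.

**Choice of $h_0$ and $n$.** The cap $h_0$ limits the drift of the costs. For a budget of $T$ rounds we take $n=\lceil C_\eta\log(2T/\delta)\rceil$, where $C_\eta$ depends only on $\eta$ (App. A.1).

### 3.3 Theoretical Guarantees

**Proposition 3.1.** Let $\Lambda=1+\gamma+\gamma_c$. On every admissible map, with probability at least $1-\delta$, the procedure succeeds within
$$2+\frac{4\gamma_c}{(1-k)\eta}+\frac{\log\big(\Lambda/(\eta w)\big)}{\log\frac{1+k}{2k}}$$
deployments.

Our main theorem shows that both this rate and the condition $\varepsilon>\gamma^p$ are optimal.

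**Theorem 3.2 (Deployments).** Let $\kappa=\gamma\varepsilon^{-1/p}$ and
$$\Gamma(w)=\begin{cases}\log(1/w)\big/\log\frac{1+\kappa}{2\kappa}&\text{if }\gamma^p<\varepsilon,\\[3pt] 2\gamma^p/(\varepsilon w)&\text{if }\varepsilon\le\gamma^p\le1,\\[3pt] (1+\gamma)/(\varepsilon w)&\text{if }\gamma>1.\end{cases}$$
Then
$$(1-2\delta-o(1))\,\Gamma(w)\ \le\ T^*(w)\ \le\ (1+o(1))\,\Gamma(w).$$
The lower bound holds even if $\gamma_c=0$ and each deployment reveals $\mathcal D(\theta_t)$ exactly.

In particular, when $p=1$ and $\varepsilon\le\gamma\le1$, the PRC bound is optimal up to the factor $1-2\delta$. In every other case it can be improved. Proposition 3.1 and the first case of the theorem also hold for $p=\infty$, with $k=\kappa=\gamma<1$ and the same proofs.

**Theorem 3.3 (Samples).** If $\varepsilon>\gamma^p$, then $N^*(w)=\Theta\big(\log(1/w)\log\log(1/w)\big)$. The lower bound holds for every $\gamma>0$ and every $\varepsilon<\alpha$.

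## 4 Extension

**Quantile-based risk.** Let $\psi\ge0$ satisfy $\int_0^1\psi=1$, and put $g(u)=\int_{1-u}^1\psi$. The quantile-based risk of a loss $X\in[0,1]$ is
$$\rho(X)=\int_0^1\psi(u)F_X^{-1}(u)\,du=\int_0^1g\big(\mathbb P(X>u)\big)\,du .$$
Define $R$, admissibility, $T^*$ and $N^*$ with $\rho$ in place of the mean. Setting the largest fraction $m$ of the losses to zero leaves the risk
$$\rho_m(X)=\int_0^1g\big((\mathbb P(X>u)-m)_+\big)\,du.$$

**Definition 4.1.** With $m_*=\min\{1,\gamma^p\}$, the *critical tolerance* is
$$\Delta_\psi=\alpha-\inf\{\rho_{m_*}(X):\rho(X)\ge\alpha\}.$$

**Theorem 4.2.** If $\varepsilon>\Delta_\psi$, then $T^*(w)=\Theta(\log(1/w))$ and $N^*(w)=\Theta(\log(1/w)\log\log(1/w))$. If $\varepsilon<\Delta_\psi$, then $T^*(w)=\Theta(1/w)$.

Unlike the quantile theorem of Li et al., this does not require $\psi$ to lie in the dual of $L^p$. For $\beta$-CVaR, $g(u)=\min\{1,u/(1-\beta)\}$. Hence $\rho_m(X)\ge(\rho(X)-m/(1-\beta))_+$, with equality for a Bernoulli loss of mean $\alpha(1-\beta)$. This gives $\Delta_\psi=\min\{\alpha,\gamma^p/(1-\beta)\}$.

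**Conformal prediction.** The transition is not caused by smoothing. Consider the expected risk of the hard loss $c\,\mathbf 1\{s\le\theta\}$. It covers the miscoverage of a prediction set that keeps the labels with conformity score above $\theta$.

**Corollary 4.3.** For the hard loss, over admissible maps whose score densities are at most $1/w$, the conclusions of Theorems 3.2 and 3.3 hold when $\varepsilon>\gamma^p$. When $\varepsilon\le\gamma^p$, we have $T^*(w)=\Theta(1/w)$. The lower bounds hold with $c\equiv1$.

## 5 Example

We evaluate the bounds at the credit-scoring values of Li et al.: $\alpha=0.3$, $\varepsilon=0.082$ and $w=2\cdot10^{-4}$. Suppose the lender knows only that Assumption 2.1 holds with $p=2$, $\gamma=0.1$ and $\gamma_c=0$. PRC then uses $\tau=500$. Its iteration bound exceeds $12{,}000$, and it needs over $800$ steps to move the cutoff by $1/2$. With batches accurate to $\eta=0.002$, Proposition 3.1 gives at most $27$ deployments. If the tolerance is tightened to $\varepsilon=0.01=\gamma^2$, then by (4) below, every procedure with $\delta=0.1$ needs a budget of more than $7{,}900$.

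## 6 Conclusion

When only the scores are known to move slowly, fast and safe calibration is possible exactly when the tolerance exceeds $\gamma^p$. This is a worst-case statement. If a loss sensitivity independent of $w$ is known, as in the simulations of Li et al., their bound does not depend on $w$. We leave open the factor $1-2\delta$, the case $\varepsilon=\Delta_\psi$ for general $\psi$, and a logarithmic gap in the sample complexity of the slow regime.

## A Proofs

### A.1 Sampling error

We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12–13). For a class of VC dimension $d$, the probability that some empirical frequency errs by more than $\eta$ is at most $8(n+1)^de^{-n\eta^2/32}$.

For $u\ge0$ and any real $y$,
$$\{z:\ell(z,y)>u\}=\{c>u\}\cap\{cy-cs>wu\}.$$
This is an intersection of two half-planes in the coordinates $(c,cs)$. These sets, together with all score intervals, have VC dimension bounded by an absolute constant.

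Apply the inequality in each round, conditionally on the past, with $n=\lceil C_\eta\log(2T/\delta)\rceil$. With probability at least $1-\delta$, all these frequencies are accurate to $\eta$ in each of the first $T$ rounds. **All upper bounds below are proved on this event.** For the expected risk, integrating over $u$ gives $\sup_y|\hat R_t(y)-R(\theta_t,y)|\le\eta$.

### A.2 Two consequences of score sensitivity

Let $X,X'$ have quantile functions $q,q'$. The monotone coupling is optimal on the line, so $\|q-q'\|_{L^p[0,1]}\le\|X-X'\|_p$. For any interval $I\subseteq[0,1]$ of length $m$, Hölder's inequality then gives
$$\frac1m\int_I|q-q'|\le m^{-1/p}\|X-X'\|_p.\tag{2}$$

Let $Q_\theta(u)=\inf\{y\in[0,1]:R(\theta,y)\ge u\}$, with $\inf\emptyset=1$. For $a\ge m$, put $M_\theta(a)=\frac1m\int_{a-m}^aQ_\theta$. This is nondecreasing in $a$.

**Lemma A.1.** Let $0<m\le a\le\alpha$, $k=\gamma m^{-1/p}$ and $h=|\theta-\theta'|$.

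1. $M_{\theta'}(a+\gamma_ch)\ge M_\theta(a)-kh$.
2. If $\theta\le M_\theta(a)$, then $R(\theta)\le a$.
3. If $M_\theta(a)\le\theta+\eta w/\Lambda$, then $R(\theta)\ge a-m-\eta$.

*Proof.* For part 1, take the coupling of Assumption 2.1 and independent $U,V$ uniform on $[0,1]$. On the event $V\le\min\{C,C'\}$, let $X=\min\{1,S+wU\}$ and $X'=\min\{1,S'+wU\}$. Off this event, let $X=X'=1$. Then $\|X-X'\|_p\le\gamma h$.

Since $R(\theta,y)=\mathbb P(V\le C,\ S+wU\le y)$, for $y<1$ we have
$$\mathbb P(X\le y)\le R(\theta,y),\qquad R(\theta',y)\le\mathbb P(X'\le y)+\gamma_ch.$$
Therefore $Q_\theta(u)\le q(u)$ and $Q_{\theta'}(u+\gamma_ch)\ge q'(u)$. Average over $u\in[a-m,a]$ and apply (2).

For part 2, we have $\theta\le Q_\theta(a)$. The claim follows because $R(\theta,\cdot)$ is continuous and zero at $0$.

For part 3, we have $Q_\theta(a-m)\le\theta+\eta w/\Lambda$. If the set defining $Q_\theta(a-m)$ is nonempty, use that $R(\theta,\cdot)$ is nondecreasing and $1/w$-Lipschitz. If it is empty, then $\theta\ge1-\eta w/\Lambda$, and (1) gives $R(\theta)\ge R(1)-\eta\ge\alpha-\eta$. ∎

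The next lemma says that a mass above $\gamma^p$ cannot stay near the cutoff for long, at any scale.

**Lemma A.2.** For each $\mu\in(\gamma^p,1]$ there is a constant $B=B(\mu,\gamma,p)$ such that, for every $r>0$, the set
$$H_r(\mu)=\{\theta:\ \mathbb P_{\mathcal D(\theta)}(|S-\theta|\le r)\ge\mu\}$$
is covered by $B$ intervals of length $r$.

*Proof.* Pick $m\in(\gamma^p,\mu)$, and let $k=\gamma m^{-1/p}<1$. Consider the finitely many windows $I_j=(j(\mu-m),\ j(\mu-m)+m)$, $j=0,1,\dots$, that lie in $[0,1]$. With $q_\theta$ the quantile function of the score under $\mathcal D(\theta)$, set $\Psi_j(\theta)=\frac1m\int_{I_j}q_\theta-\theta$.

By (2), $|\Psi_j(\theta)-\Psi_j(\theta')|\ge(1-k)|\theta-\theta'|$. So each set $\{|\Psi_j|\le r\}$ has diameter at most $2r/(1-k)$. If $\theta\in H_r(\mu)$, then $\{u:|q_\theta(u)-\theta|\le r\}$ is an interval of length at least $\mu$. It contains some $I_j$, and for that $j$ we have $|\Psi_j(\theta)|\le r$. ∎

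### A.3 Upper bounds

*Proof of Proposition 3.1.* The sampling bound gives $Q_{\theta_t}(u-\eta)\le\hat Q_t(u)\le Q_{\theta_t}(u+\eta)$. Hence
$$M_{\theta_t}(\alpha-3\eta)\le\hat M_t\le M_{\theta_t}(\alpha-\eta).$$
If the procedure stops in round $t$, then $R(\theta_t)\ge\alpha-\varepsilon$. If it continues, then $R(\theta_t)<\alpha-\varepsilon+2\eta=(\alpha-4\eta)-m-\eta$, so Lemma A.1(3) gives
$$M_{\theta_t}(\alpha-4\eta)-\theta_t>\eta w/\Lambda.\tag{3}$$
In particular $d_t>0$, and $\theta_t<\theta_{t+1}\le1$.

**Safety.** We have $R(\theta_1)=0$. Let $h=\theta_{t+1}-\theta_t$. Since $\gamma_ch\le\eta$ and $(1+k)h\le d_t$, Lemma A.1(1) gives
$$M_{\theta_{t+1}}(\alpha)\ge M_{\theta_t}(\alpha-\eta)-kh\ge\theta_t+d_t-kh\ge\theta_{t+1}.$$
By Lemma A.1(2), $R(\theta_{t+1})\le\alpha$.

**Number of rounds.** A continuing round with $d_t>(1-k)h_0$ advances by at least $(1-k)h_0/2$. There are at most $4\gamma_c/((1-k)\eta)$ such rounds. Let $t_0$ be the first continuing round with $d_{t_0}\le(1-k)h_0$; if there is none, we are done. For continuing rounds $t\ge t_0$, define
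$$G_t=\min_{t_0\le j\le t}\big\{d_j-(1-k)(\theta_t-\theta_j)\big\}.$$

We claim that $G_t>\eta w/\Lambda$. For $t=t_0$ this follows from (3). If $G_{t-1}>0$, the term $j=t_0$ shows that $\theta_{t-1}-\theta_{t_0}\le h_0$. Thus $\theta_t-\theta_{t_0}\le2h_0$, and $\gamma_c(\theta_t-\theta_j)\le\eta$ for $t_0\le j\le t$. Lemma A.1(1) then gives
$$\theta_j+d_j\ge M_{\theta_j}(\alpha-3\eta)\ge M_{\theta_t}(\alpha-4\eta)-k(\theta_t-\theta_j).$$
Rearranging yields $G_t\ge M_{\theta_t}(\alpha-4\eta)-\theta_t$, and (3) proves the claim.

Since $G_t\le\min\{d_t,h_0\}$, step $t$ has length at least $G_t/(1+k)$. If round $t+1$ also continues, then
$$G_{t+1}\le G_t-(1-k)\frac{G_t}{1+k}=\frac{2k}{1+k}\,G_t.$$
As $G_{t_0}\le1$, at most $1+\log(\Lambda/(\eta w))/\log\frac{1+k}{2k}$ rounds continue from $t_0$ on. Adding the final round gives the bound. ∎

Multiplying by $n$ gives the upper bound in Theorem 3.3.

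*Proof of the upper bound in Theorem 3.2.* For $\gamma^p<\varepsilon$, use Proposition 3.1, letting $w\to0$ and then $\eta\to0$.

In the other cases, keep the starting point and the stopping rule, with $2\eta<\varepsilon$. Truncate steps at $\theta=1$, where the rule must stop. In a continuing round, any increase of risk by at most $\varepsilon-2\eta$ is safe. Define
$$v(\mu)=\mu+\gamma\mu^{1-1/p},\qquad h(\mu)=\frac{(\varepsilon-2\eta)\,w}{v(\mu)+\eta}.$$
By (1), the *short step* $h(1)$ is safe once $\gamma_cw\le\eta$. Using only short steps takes at most $2+1/h(1)$ deployments, which settles $\gamma\ge1$.

For $\gamma<1$, let $\mu=\gamma^p+3\eta\le1$ and $r=\sqrt w$. Take the *long step* $h(\mu)$ if at most a fraction $\gamma^p+2\eta$ of the sampled scores lie within $r$ of $\theta_t$. Otherwise take the short step.

To check a long step of length $h\le h(\mu)$, couple $\mathcal D(\theta_t)$ with $\mathcal D(\theta_t+h)$. There are three contributions to the increase in risk.

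- The event $|S-\theta_t|\le r$ has probability at most $\mu$. On it, the factor $\phi$ grows by at most $(h+|S-S'|)/w$. By Hölder's inequality, this contributes at most $v(\mu)h/w$.
- Off this event, for small $w$, the factor $\phi$ can grow only if $S-S'>r-h\ge r/2$. This has probability at most $2\gamma h/r$.
- The change in costs contributes at most $\gamma_ch$.

The total is at most $(v(\mu)+2\gamma\sqrt w+\gamma_cw)h/w$, which is at most $\varepsilon-2\eta$ for small $w$.

Short steps start from points of $H_r(\gamma^p+\eta)$ that are at least $h(1)$ apart. By Lemma A.2, there are at most $B(1+r/h(1))=O(w^{-1/2})$ of them. There are at most $1+1/h(\mu)$ long steps. Since $v(\gamma^p)=2\gamma^p$, letting $w\to0$ and then $\eta\to0$ finishes the proof. ∎

### A.4 Lower bounds on deployments

Write $L=1-w$.

**Lemma A.3.** Let $\mathcal D$ be admissible, with risk below $\alpha-\varepsilon$ on $[0,L]$. Suppose that for each $y\in[w,L]$, some admissible $\mathcal D_y$ agrees with $\mathcal D$ on $[0,y]$ and has risk above $\alpha$ at all $\theta>u(y)$. If a probability measure $\pi$ on $[w,L]$ satisfies $\pi\{y:y<\theta\le u(y)\}\le\chi$ for every $\theta$, then $T^*(w)\ge(1-2\delta)/\chi$.

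*Proof.* Fix $y$, and run a procedure with budget $T$ on $\mathcal D$. With probability at least $1-\delta$, it deploys a cutoff above $y$. Up to and including the choice of the first such cutoff, the run has the same law as on $\mathcal D_y$. So this cutoff exceeds $u(y)$ with probability at most $\delta$. Hence, on $\mathcal D$, some $\theta_t$ lies in $(y,u(y)]$ with probability at least $1-2\delta$. Integrating over $\pi$ gives $1-2\delta\le T\chi$. The argument also applies if distributions are observed exactly. ∎

*Proof of the lower bound in Theorem 3.2.* All individuals have cost $1$. A mass $a$ has score $0$, a *block* of mass $m$ has score $\sigma(\theta)\in[0,L]$, and the rest have score $L$. Then $R(1)=1$, and
$$R(\theta)\ge a\,\phi(\theta/w)+m\,\phi\big((\theta-\sigma(\theta))/w\big),$$
with equality for $\theta\le L$. The map is admissible if $\sigma$ is $k$-Lipschitz for some $k\le\gamma m^{-1/p}$. In $\mathcal D_y$ the block turns back at $y$: its score is $(\sigma(y)-k(\theta-y))_+$ for $\theta>y$.

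**Case 1: $\gamma^p\le\varepsilon$.** Take $m$ slightly above $\varepsilon$, $a=\alpha-(m+\varepsilon)/2$ and $k=\gamma m^{-1/p}$. Then $0\le a<\alpha-\varepsilon$, $\alpha<a+m\le1$ and $k<1$. Let $\sigma(\theta)=L-k(L-\theta)_+$. On $[0,L]$ we have $\sigma(\theta)-\theta=(1-k)(L-\theta)\ge0$, so $R\le a$ there. Put
$$G(y)=(1-k)(L-y)+w,\qquad u(y)=y+\frac{G(y)}{1+k}.$$
Under $\mathcal D_y$, for $\theta>u(y)$, the block lies at least $w$ below the cutoff. The risk is then at least $a+m>\alpha$.

If $y<\theta\le u(y)$, then $G(y)>G(\theta)\ge G(u(y))=\frac{2k}{1+k}G(y)$. For fixed $\theta$, this confines $\log G(y)$ to an interval of length $\log\frac{1+k}{2k}$. Choose $\pi$ so that $\log G(y)$ is uniform. Lemma A.3 gives
$$T^*(w)\ge(1-2\delta)\,\frac{\log\big(1+(1-k)(1-2w)/w\big)}{\log\frac{1+k}{2k}}.\tag{4}$$
Let $m\downarrow\varepsilon$, so that $k\uparrow\kappa$. If $\kappa<1$, this is the claimed bound. If $\kappa=1$, the fraction tends to $2(1-2w)/w=(1-2w)\Gamma(w)$.

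**Case 2: $\gamma^p>\varepsilon$.** Take $m=\min\{1,\gamma^p\}$, $k=\max\{1,\gamma\}$ and $\varepsilon'\in(\varepsilon,\min\{m,\alpha\})$. Set
$$a=\min\{1-m,\ \alpha-\varepsilon'\},\qquad \xi=(\alpha-\varepsilon'-a)/m.$$
Then $a+m>\alpha$ and $0\le\xi<1$. Let $\sigma(\theta)$ be $\theta-\xi w$ clipped to $[0,L]$. On $[0,L]$ the risk is at most $a+m\xi=\alpha-\varepsilon'$. Under $\mathcal D_y$, the risk at $\theta>y\ge w$ is at least
$$\min\big\{a+m,\ \ \alpha-\varepsilon'+m(1+k)(\theta-y)/w\big\}.$$
So we may take $u(y)=y+\varepsilon'w/(m(1+k))$. With $\pi$ uniform, Lemma A.3 gives
$$T^*(w)\ge(1-2\delta)(1-2w)\,\frac{m(1+k)}{\varepsilon'w}.$$
Let $\varepsilon'\downarrow\varepsilon$. The product $m(1+k)$ equals $2\gamma^p$ if $\gamma\le1$, and $1+\gamma$ otherwise. ∎

### A.5 Lower bound on samples

*Proof of the lower bound in Theorem 3.3.* Let $\zeta$ have density $e^{-|x|/b}/(2b)$, with $b>0$ small enough that $\|e^\zeta-1\|_p\le\gamma$. For $y\in[1/4,3/4]$, let $\mathcal D^y(\theta)$ have cost $1$ and score
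$$S=\min\big\{L,\ y+(y-\theta)_+(e^\zeta-1)\big\}.$$
Using the same $\zeta$ at all cutoffs verifies Assumption 2.1. We have $S>\theta$ if $\theta<y$, and $S=y$ otherwise. So the deployed loss always equals $\phi((\theta-y)/w)$, and the map is admissible. A successful run has $\theta_T>y$, and $\theta_t<y+w$ for all $t$.

Fix a procedure with sample budget $N$, and write $\mathbb P_y$ for its law on $\mathcal D^y$. By repeating cutoffs, we may assume that it draws one sample per deployment. We may also let it see unclipped scores. A sample at $\theta<y$ is then equivalent to $\log(y-\theta)+\zeta$. For $\theta<y'<y$, its likelihood ratio under $y'$ relative to $y$ is therefore at least $\big((y'-\theta)/(y-\theta)\big)^{1/b}$.

Let $\nu$ be the measure $du/u$ on $[\sqrt w,1/4]$, with total mass $K=\log(1/(4\sqrt w))$. We may assume $2\le N\le K^2$. For small $w$, this gives $u/N\ge w$ throughout the range. Let $E(y',u)$ be the event that some deployed cutoff is at least $y'$, and that the first such cutoff lies in $[y'+u/N,\ y'+2u]$. We bound the integrated probability of these events from both sides.

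**Upper estimate.** On $\mathcal D^{y'}$, each event $E(y',u)$ implies failure. A given run belongs to $E(y',u)$ for a set of $u$ of $\nu$-measure at most $\log(2N)$. Hence
$$\int\mathbb P_{y'}\big(E(y',u)\big)\,d\nu(u)\le\delta\log(2N).\tag{5}$$

**Lower estimate.** Fix $y\in[1/2,3/4]$. Write $r_t=y-\theta_t$ and
$$\Phi(u)=\frac1b\sum_{t:\,r_t>u}\log\frac{r_t}{r_t-u}.$$
The event $E(y-u,u)$ is decided before any sample is drawn at a cutoff $\ge y-u$. Change measure on the earlier samples. Later rounds add only nonnegative terms to $\Phi$, so
$$\mathbb P_{y-u}\big(E(y-u,u)\big)\ge\mathbb E_y\big[\mathbf 1_{E(y-u,u)}\,e^{-\Phi(u)}\big].$$

Consider any successful run on $\mathcal D^y$. For each $u$, it has a first cutoff $\ge y-u$, and that cutoff is below $y+w\le y+u$. So $E(y-u,u)$ holds unless $r_t\le u<r_t/(1-1/N)$ for some $t$. These exceptional $u$ have $\nu$-measure at most $-N\log(1-1/N)\le2$.

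Next, $\int_0^r\log\frac{r}{r-u}\,\frac{du}{u}=\sum_{j\ge1}j^{-2}<2$ for every $r>0$. Thus $\int\Phi\,d\nu\le2N/b$, and $\Phi$ exceeds $4N/(bK)$ on a set of measure at most $K/2$. It follows that
$$\int\mathbb P_{y-u}\big(E(y-u,u)\big)\,d\nu(u)\ge(1-\delta)\Big(\frac K2-2\Big)e^{-4N/(bK)}.\tag{6}$$

**Comparison.** Integrate (6) over $y\in[1/2,3/4]$, substitute $y'=y-u\in[1/4,3/4]$, and apply (5). This gives
$$e^{4N/(bK)}\ge\frac{(1-\delta)(K-4)}{4\delta\log(2N)}.$$
Since $N\le K^2$, the right side exceeds $\sqrt K$ for small $w$. Hence $N\ge\frac b8K\log K$. ∎

### A.6 Extension proofs

*Proof of Theorem 4.2.* Let $\omega(u)=\sup\{\int_E\psi:|E|\le u\}$. This is the integral of the decreasing rearrangement of $\psi$, so it is concave, nondecreasing and tends to $0$ at $0$. It is also a modulus of continuity for $g$. We use three facts.

- **(a)** $\rho(X')-\rho(X)\le\int_0^1\omega\big(\mathbb P(X\le u<X')\big)du\le\omega\big(\mathbb E(X'-X)_+\big)$, by Jensen's inequality.
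- **(b)** If $\mathbb P(X\ne X')\le m+\eta$, then $\rho(X)\ge\rho_{m+\eta}(X')\ge\rho_m(X')-\omega(\eta)$.
- **(c)** For $\xi\in[0,1]$, the loss $X_\xi=\xi+(1-\xi)X$ has $\rho(X_\xi)=\xi+(1-\xi)\rho(X)$ and $\rho_m(X_\xi)\le\xi+\rho_m(X)$. For $x\ge0$, taking $\xi=x/(1-\alpha+x)$ shows that $\rho(X)\ge\alpha-x$ implies $\rho_{m_*}(X)\ge\alpha-\Delta_\psi-x/(1-\alpha)$.

**Procedure.** Choose $\eta$ so that $\eta':=\omega(\eta)\le\varepsilon/8$. The plug-in risk $\hat R_t$ is nondecreasing, $1/w$-Lipschitz and, by App. A.1, uniformly accurate to $\eta'$. Put $A=1+\gamma/\eta$ and $h_1=\eta/(1+\gamma_c)$.

Start at $0$, and stop when $\hat R_t(\theta_t)\ge\alpha-\varepsilon+\eta'$. This rule guarantees tightness, and it must stop if $\theta_t=1$. In a continuing round, take the largest $h\le h_1$ with
$$\hat R_t(\theta_t+Ah)\le\alpha-3\eta',$$
and set $\theta_{t+1}=\min\{1,\theta_t+h\}$. If $h<h_1$, equality holds in the display, so $Ah\ge(\varepsilon-4\eta')w\ge\varepsilon w/2$. Thus the procedure always stops within $O(1/w)$ rounds.

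**Safety.** Couple $Z\sim\mathcal D(\theta_t)$ and $Z'\sim\mathcal D(\theta_{t+1})$. By Markov's inequality, $|S-S'|\le(A-1)h$ with probability at least $1-\eta$. On that event, $\ell(Z',\theta_{t+1})\le\ell(Z,\theta_t+Ah)+|C-C'|$. Also $\mathbb E|C-C'|\le\eta$. By (a),
$$R(\theta_{t+1})\le R(\theta_t,\theta_t+Ah)+\omega(2\eta)\le(\alpha-2\eta')+2\eta'=\alpha.$$

**Fast regime.** Suppose $\varepsilon>\Delta_\psi$. Then $m_*=\gamma^p<1$, because $m_*=1$ gives $\Delta_\psi=\alpha$. Shrink $\eta$ so that $m_*+\eta\le1$ and $3\eta'+4\eta'/(1-\alpha)\le\varepsilon-\Delta_\psi$.

In a round with $h<h_1$, let $X=\ell(Z,\theta_t)$ and $X'=\ell(Z,\theta_t+Ah)$. Then $\rho(X)<\alpha-\varepsilon+2\eta'$ and $\rho(X')\ge\alpha-4\eta'$. By (b) and (c), this forces $\mathbb P(X\ne X')>m_*+\eta$. The two losses differ only if $|S-\theta_t|\le\max\{w,Ah\}\le2Ah/\varepsilon$.

Those of these rounds with $h\in(2^{-j-1},2^{-j}]$ therefore start from points of $H_r(m_*+\eta)$, where $r=2^{1-j}A/\varepsilon$. The points are at least $2^{-j-1}$ apart, so Lemma A.2 allows at most $B(1+4A/\varepsilon)$ of them. Only $O(\log(1/w))$ values of $j$ occur, and $O(1)$ rounds have $h=h_1$. This bounds the deployments, and multiplying by $n$ bounds the samples.

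**Lower bounds.** The construction behind (4) also works with $a=0$, $m=1$ and $k=\min\{\gamma,1/2\}$. There, and in App. A.5, all individuals have the same deployed loss, so $\rho$ equals the mean. This gives both lower bounds in the fast regime.

Now suppose $\varepsilon<\Delta_\psi$. By Definition 4.1 and (c), some $X$ has $\rho(X)>\alpha$ and $\rho_{m_*}(X)<\alpha-\varepsilon$. Give an individual with uniform rank $V$ the cost $F_X^{-1}(V)$. Under $\mathcal D_y(\theta)$, give it the score $\min\{\theta,y\}$ if $V>1-m_*$, and $0$ otherwise. For $y\le L$, the risk is at most $\rho_{m_*}(X)$ on $[0,y]$ and equals $\rho(X)$ on $[y+w,1]$. These maps are admissible because $m_*^{1/p}\le\gamma$. Lemma A.3, with $\mathcal D=\mathcal D_L$, $u(y)=y+w$ and $\pi$ uniform, gives $T^*(w)\ge(1-2\delta)(1-2w)/w$. ∎

*Proof of Corollary 4.3.* If score densities are at most $1/w$, the hard risk exceeds the smoothed risk of width $\eta w$ by an amount in $[0,\eta]$. Run our procedures with width $\eta w$, level $\alpha-\eta$ and tolerance $\varepsilon-\eta$. Letting $w\to0$ and then $\eta\to0$ gives the upper bounds.

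The instances in App. A.4 and A.5 have $c\equiv1$ and scores in $[0,1-w]$. Add an independent uniform variable on $[0,w]$ to each score. This preserves Assumption 2.1, bounds the density by $1/w$, and makes the hard risk equal to the original smoothed risk. A procedure for the hard loss thus yields one for the original instances, so the lower bounds carry over. ∎
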